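# Estimating the Best Mean over Overlapping Groups of Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the fixed-confidence estimation of the largest *group* mean in a bandit with $K$ Gaussian arms of known variance $R^2$. The groups are known, may overlap, and each carry at least a $1/k$ share of a known population weight. If the unions of $t$ groups have VC dimension at most $Mt$ for all $t\le k$, then $K+O(R^2\varepsilon^{-2}k(M+\log(1/\delta)))$ adaptive samples give accuracy $\varepsilon$ with probability $1-\delta$. We also prove a worst-case lower bound, for $\delta\le1/10$ and large $k$, for every class of groups that has finite VC dimension and is closed under disjoint copies. It matches the coefficient of $R^2/\varepsilon^2$ up to a factor $O(\log 2M)$, with a constant depending on the dimension. This determines exactly which of these classes cost no more than disjoint groups. For standard geometric classes the bounds match up to constants. At fixed confidence, the worst-case coefficient is $\Theta(k)$ for disks, $\Theta(k\log\log k)$ for axis-parallel rectangles, and $\Theta(k\log k)$ for lines, strips or triangles in the plane. The results concern sample complexity, and we do not claim computational efficiency.

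## 1 Introduction

A system that performs well on average may still fail on part of the population it serves. Osogami, Honda and Komiyama [19] formulate the evaluation of worst-case performance as best-mean estimation in a multi-armed bandit. They determine its instance-dependent sample complexity as $\delta\to0$, and they name better scaling in the number of arms as future work.

Their model has one arm per scenario, so different scenarios share no data. Scenarios defined by attributes of users or tasks, however, overlap. If a scenario is an age range combined with an income range, each test case belongs to many scenarios. The quantity of interest is then the extreme mean over all such groups that are not too small. We ask how the overlap affects the cost of estimating it.

Suppose that each group has weight at least $1/k$. For $k$ disjoint groups, adaptive sampling removes the $\log k$ factor of the union bound and costs order $k/\varepsilon^2$ [9, 20]. For groups from a fixed VC class, estimating all the means costs at most order $k\log k/\varepsilon^2$. The limit $\delta\to0$ cannot tell us which behavior to expect, because the worst-case coefficient of $\varepsilon^{-2}\log(1/\delta)$ is $O(k)$ for every class.

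We show that the answer depends on the **VC dimension of unions of $k$ groups**. This quantity gives an upper bound for every family of groups (Theorem 3). Up to a factor $O(\log\log k)$, it also gives a worst-case lower bound for every fixed VC class closed under disjoint copies (Theorem 1). For several geometric classes we close the gap (Theorem 8). In particular, adaptive sampling removes the union bound entirely for disks, reduces it to $\log\log k$ for axis-parallel rectangles, and cannot reduce it for strips.

All of these statements concern Gaussian rewards, the worst case over the means, and the samples needed beyond one pull per arm.

The main difficulty in the upper bound is that arms cannot simply be eliminated. Noise on a small set of arms can make many groups look promising, and those groups may cover the entire population. We instead sample according to a randomly perturbed optimization problem. The curvature of its value is governed by the dimension of a random face of a polytope, which we bound through unions of groups. The lower bound hides one good group among many decoys.

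## 2 Related work

For separate arms, the worst-case complexity of best-mean estimation is $\Theta(K\varepsilon^{-2}\log(1/\delta))$ [20], and [19] gives the asymptotic constant for each instance. Our upper bound recovers this worst-case order with $k=K$ and $M=1$. Maiti et al. [14] and Meisami [17] study optimal-value estimation in linear bandits, where the actions being compared are also the available measurements.

Our problem is a transductive linear bandit with coordinate measurements. Katz-Samuels et al. [11] replace the union bound in such problems by the Gaussian width of a design. The squared width is already of order $k\log k$ for $k$ disjoint groups with equal means.

Groups can also be viewed as experts that give fixed advice. For bounded rewards, the regret bound of McMahan and Streeter [16] then gives order $k\log|\mathcal G|/\varepsilon^2$ samples for a family $\mathcal G$; see [8] for refinements. Chen et al. [6] obtain tight logarithmic factors when arms are observed in disjoint blocks. Other grouped bandit models seek the best arm in each interval [4] or the group with the best worst arm [25]. To our knowledge, no earlier result determines the logarithmic factor for averages over overlapping ranges.

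The VC dimension of unions was studied by Blumer et al. [5] and Csikós et al. [7]. It is related to $1/k$-nets, which are subsets of a point set that meet every range containing a $1/k$ fraction of the points. Optimal nets have size $\Theta(k)$ for disks and for halfspaces in $\mathbb R^3$ [15, 23], $\Theta(k\log\log k)$ for axis-parallel rectangles [2, 21], and $\Theta(k\log k)$ for lines [10]. We use the upper bounds on nets. Our sampling lower bounds require a separate argument, since an estimator with constant error probability need not hit every group.

Our algorithm borrows Gaussian smoothing [1], the power regularizer of [3], and Stein's formula for the dimension of a face [18]. The information-theoretic part of our lower bound adapts Pătraşcu's argument for lopsided set disjointness [22].

## 3 Settings

Pulling arm $x\in[K]$ returns an independent $N(\mu_x,R^2)$ reward, where $R$ is known and $\mu\in\mathbb R^K$ is arbitrary. We are given weights $p_x>0$ that sum to one and a nonempty family $\mathcal G$ of subsets of $[K]$. Each $g\in\mathcal G$ satisfies $p(g):=\sum_{x\in g}p_x\ge1/k$. For convenience, $k$ is a power of two. Define
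$$\langle u,v\rangle=\sum_xp_xu_xv_x,\qquad h_g=\frac{\mathbf 1_g}{p(g)},\qquad \mu^\star=\max_{g\in\mathcal G}\langle h_g,\mu\rangle .$$
We write $\|\cdot\|$ for the associated norm and multiply vectors coordinatewise. An algorithm samples adaptively, stops after $\tau$ pulls, and outputs $\hat\mu^\star$. It is *$(\varepsilon,\delta)$-correct* if $\Pr(|\hat\mu^\star-\mu^\star|>\varepsilon)\le\delta$ for every $\mu$.

Suppose that every arm belongs to a group. Under $\mu=0$, a correct algorithm must then pull each arm with probability at least $1-2\delta$, because an unseen arm could have a huge mean. An additive term of order $K$ is therefore unavoidable.

Let $\mathcal R$ be a class of subsets (*ranges*) of a set $\mathcal X$, not all empty. An instance is *from $\mathcal R$* if its arms are points of $\mathcal X$ and each group is the trace of a range on the arms. Define $\Gamma_{\mathcal R}(k,\delta)$ as the infimum of the numbers $\Gamma$ such that every instance from $\mathcal R$ with group weights at least $1/k$ admits, for every $\varepsilon>0$, a correct algorithm with
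$$\sup_\mu\mathbb E_\mu[\tau]\le K+\Gamma R^2/\varepsilon^2 .$$

Let $V(t)$ be the VC dimension of the class of unions of at most $t$ ranges, including the empty union, and put
$$M_k=\max_{1\le t\le k}V(t)/t\ \ge 1.$$
We call $\mathcal R$ *closed under disjoint copies* if every finite $X\subset\mathcal X$ has two disjoint copies $X_1,X_2\subset\mathcal X$ such that the image of each trace on $X$, in either copy, is a trace on $X_1\cup X_2$. Translation-invariant classes of bounded sets are examples. This property implies $V(jt)\ge jV(t)$, and hence $M_k\le2V(k)/k$.

The letters $c,C$ denote positive absolute constants. We use three standard facts about a class of VC dimension at most $D$, where $D\ge1$.

- **(F1)** It has at most $(v+1)^D$ traces on $v$ points. If $D\le v/2$, it has at most $2^{vH_2(D/v)}$ traces, where $H_2$ is the binary entropy (Sauer–Shelah).
- **(F2)** Unions or intersections of $j$ members have VC dimension at most $CDj\log(2j)$ [5].
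- **(F3)** Its $L^2(p)$ covering number at radius $u\le1$ is at most $(2/u)^{CD}$ [24, Chapter 8].

## 4 Sample complexity lower bound

**Theorem 1.** *Let $\mathcal R$ have VC dimension $d<\infty$ and be closed under disjoint copies. For $\delta\le1/10$ and $k$ larger than an absolute constant,*
$$\Gamma_{\mathcal R}(k,\delta)\ge c_d\,k\left(\frac{M_k}{\log(2M_k)}+\log\frac1\delta\right),$$
*where $c_d>0$ depends only on $d$.*

The second term is classical. Take $k$ singleton groups and compare $\mu=0$ with the instance in which one mean is $3\varepsilon$. The change-of-measure inequality [12, Lemma 1] shows that each arm is pulled at least $2R^2\,\mathrm{kl}(1-\delta,\delta)/(9\varepsilon^2)$ times in expectation under $\mu=0$.

The first term comes from the following lemma.

**Lemma 2.** *There are constants $c,C_0$ with the following property. Let $K$ arms have equal weights, let $\nu$ be a distribution on subsets of $[K]$, let $m\ge1$ be an integer, and let $s,a\ge1$. Suppose that $K\le ms^2$ and $s\ge C_0a\log(2s)$. Suppose also that every $g\in\operatorname{supp}\nu$ satisfies*
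$$|g|\ge s,\qquad m\,\mathbb E_{g'\sim\nu}\big[e^{|g\cap g'|/a}-1\big]\le\frac{|g|}{10a}.\tag{1}$$
*Then for each $\varepsilon>0$ there is a nonempty $\mathcal G\subset\operatorname{supp}\nu$ on which every $(\varepsilon,1/10)$-correct algorithm has*
$$\sup_\mu\mathbb E_\mu[\tau]\ge c\,\frac{ms}{a}\,\frac{R^2}{\varepsilon^2}.$$

We outline the proof, which is in Appendix A.1. We raise the means on $m$ random sets, called decoys. Condition (1) ensures that their union rarely covers half of another candidate set. Estimating $\mu^\star$ then amounts to deciding whether some decoy belongs to $\mathcal G$. This requires order $s/a$ nats of information about a typical decoy, even if none of them belongs to $\mathcal G$.

Appendix A.2 constructs $\nu$ from a set shattered by unions of ranges, with $m\asymp k$, $s\asymp M_k$ and $a\asymp d\log(2M_k)$.

## 5 Level-based estimation algorithm

Let $\mathcal C=\operatorname{conv}\{h_g:g\in\mathcal G\}$. Every $f\in\mathcal C$ satisfies $0\le f\le k$ and $\langle f,\mathbf 1\rangle=1$, so $\|f\|^2\le k$. Let $M\ge1$ be such that unions of at most $t$ members of $\mathcal G$ have VC dimension at most $Mt$ for all $t\le k$.

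Each arm has a *level* $\ell_x\in\{0,1,\dots\}$, which never decreases. The levels determine sampling rates $\omega$, perturbation sizes $\sigma$, and a total rate $W$:
$$\omega_x=2^{7\ell_x/8},\qquad\sigma_x=2^{-\ell_x/8},\qquad W=\sum_xp_x\omega_x.$$
For $\rho\ge1$, define the penalty at level $j$ by
$$G_j(\rho)=\Big(2+\sum_{0\le i<j}2^{-i/8}\Big)\rho-\rho^{7/8}.$$
It satisfies $0\le G_j\le15\rho$, $1\le G_j'\le15$ and $G_j''=\frac7{64}\rho^{-9/8}$.

Let $Z$ have independent coordinates $Z_x\sim N(0,1/p_x)$. For a measurable map $f=f(Z)$ into $\mathcal C$, put $\rho_x(f)=(1+\mathbb Ef_x^2)^{1/2}$. For $\theta\in\mathbb R^K$ and $\lambda\ge0$, the potential is
$$\Psi(\theta,\lambda,\ell)=\max_fJ(f),\qquad J(f)=\mathbb E\langle\theta+\lambda\sigma Z,f\rangle-\sum_xp_xG_{\ell_x}(\rho_x(f)).\tag{2}$$
The objective is strongly concave (Appendix A.4). We denote its maximizer by $\hat f$, and write $\rho_x=\rho_x(\hat f)$ and $q=\mathbb E\hat f\in\mathcal C$. The penalty acts on the second moment of $f_x$ across perturbations, which discourages the solution from concentrating on unpredictable arms.

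We describe sampling in continuous time. Interpolating the partial sums of an arm's rewards with independent Brownian bridges gives a Brownian motion with drift $\mu_x$ and variance $R^2$. Reading this path up to time $T$ takes $\lceil T\rceil$ pulls. We read path $x$ at speed $np_x\omega_x$ and divide its increments by that speed. This produces
$$dY_x=\mu_x\,dt+\frac{R}{\sqrt{np_x\omega_x}}\,d\tilde B_x,\qquad Y(0)=0,\tag{3}$$
with independent standard Brownian motions $\tilde B_x$. The constant $C_1$ below comes from Lemma 5.

**Algorithm 1 (LevelEst).**

1. Set $\eta=35/\varepsilon$, $\lambda_0=1/(C_1\sqrt{kM})$ and $n=\eta^2R^2k\,(4500C_1^2M+4\log(4/\delta))$. Start from $\theta=0$, $\lambda=0$ and $\ell=0$.
2. Throughout Steps 3 and 4, whenever some arm has $\rho_x\ge2^{\ell_x+1}$, *promote* it by increasing $\ell_x$ by one, and recompute $\hat f$. If $W>1400$, abort and output $0$.
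3. Increase $\lambda$ continuously from $0$ to $\lambda_0$, without sampling.
4. For $t\in[0,1]$, observe (3) and set $\theta=\eta Y(t)$.
5. Output $\hat\mu^\star=\int_0^1\langle q_t,dY(t)\rangle$.

There are finitely many promotions, since $\rho_x\le k+1$.

## 6 Sample complexity analysis

**Theorem 3.** *Suppose that every group has weight at least $1/k$, and that unions of at most $t$ groups have VC dimension at most $Mt$ for all $t\le k$. For $\varepsilon>0$ and $\delta\le1/2$, LevelEst is $(\varepsilon,\delta)$-correct, and almost surely*
$$\tau\le K+C\,\frac{R^2}{\varepsilon^2}\,k\Big(M+\log\frac1\delta\Big).$$
*With probability at least $1-\delta$, the mixture of groups $\int_0^1q_t\,dt$ also has mean at least $\mu^\star-\varepsilon$.*

The proof uses three lemmas, proved in Appendices A.3–A.5. The unions enter only through the first.

**Lemma 4 (Width).** *If $S\subset[K]$ and $f=f(Z)\in\mathcal C$ satisfy $\mathbb E\|f\mathbf 1_S\|^2\le r^2$, then*
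$$\mathbb E\langle Z,f\mathbf 1_S\rangle\le C\sqrt{kM}\,\min\{r^{7/16},r^{1/8}\}.$$

**Lemma 5 (Curvature).** *For fixed $\ell$, the function $\Psi$ has a Lipschitz gradient in $(\theta,\lambda)$, with $\partial_{\theta_x}\Psi=p_xq_x$. There is an absolute constant $C_1$ such that, if $\lambda>0$, $W\le1400$ and $\rho_x<2^{\ell_x+1}$ for all $x$, then*
$$\partial_\lambda\Psi\le C_1\sqrt{kM},\qquad\sum_x\frac{\partial^2_{\theta_x}\Psi}{p_x\omega_x}\le\frac{9000\,C_1\sqrt{kM}}{\lambda},$$
*the latter wherever the second derivatives exist.*

**Lemma 6 (Promotion).** *A promotion does not increase $\Psi+W/40$.*

*Proof of Theorem 3.* Sampling takes place only while $W\le1400$, so $\tau\le K+1400n$.

Initially $\Psi\le0$ and $W=1$. By Lemmas 5 and 6, Step 3 increases $\Psi+W/40$ by at most $1$.

Between promotions in Step 4, $\theta$ is a nondegenerate Brownian motion with drift. Itô's formula therefore applies to functions with Lipschitz gradient [13, Section 2.10]. By Lemma 5, its second-order term is at most $4500C_1^2kM\eta^2R^2/n\le1$ per unit time. Hence, up to and including the time of a possible abort,
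$$\Psi_t+W_t/40\le3+\eta\int_0^t\langle q_u,dY(u)\rangle .$$

Let $h^\star=h_g$ for a best group $g$. The constant map $f=h^\star$ has $\sum_xp_x\rho_x(f)\le2$, so $\Psi_t\ge\eta\langle h^\star,Y(t)\rangle-30$. Combining the two bounds gives
$$\frac{W_t}{40}+\eta\int_0^t\big(\mu^\star-\langle q_u,\mu\rangle\big)du\le33+\eta\int_0^t\langle q_u-h^\star,dY(u)-\mu\,du\rangle.\tag{4}$$

The last term is a continuous martingale with quadratic variation at most $2k\eta^2R^2/n$. By the exponential maximal inequality, it stays below $1$ with probability at least $1-\delta/4$. The integrand on the left of (4) is nonnegative. On this event, therefore, $W_t\le1360$, the algorithm does not abort, and
$$0\le\mu^\star-\int_0^1\langle q_t,\mu\rangle\,dt\le34/\eta.$$

The same martingale inequality gives $|\int_0^1\langle q_t,dY(t)-\mu\,dt\rangle|\le1/\eta$ except with probability $\delta/2$. The total error is then at most $35/\eta=\varepsilon$. ∎

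Theorems 1 and 3, together with the bound $M_k\le Cd\log(2k)$ from (F2), give the following.

**Corollary 7.** *Under the assumptions of Theorem 1,*
$$c_d\,k\left(\frac{M_k}{\log(2M_k)}+\log\frac1\delta\right)\le\Gamma_{\mathcal R}(k,\delta)\le C\,k\left(M_k+\log\frac1\delta\right).$$
*The ratio of the two bounds is $O_d(\log\log k)$. For fixed $\delta\le1/10$, we have $\Gamma_{\mathcal R}(k,\delta)=O(k)$ if and only if $V(k)=O(k)$.*

## 7 Geometric classes and discussion

### 7.1 Tight bounds

**Theorem 8.** *For $\delta\le1/10$ and $k$ larger than an absolute constant, the following hold up to absolute constant factors.*

| Class $\mathcal R$ | $\Gamma_{\mathcal R}(k,\delta)$ |
|---|---|
| Disks in $\mathbb R^2$; halfspaces in $\mathbb R^3$ | $k\log(1/\delta)$ |
| Axis-parallel rectangles in $\mathbb R^2$ | $k(\log\log k+\log(1/\delta))$ |
| Lines, strips or triangles in $\mathbb R^2$ | $k(\log k+\log(1/\delta))$ |

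*Proof. Upper bounds.* We use the usual link between shattering and nets (cf. [7, 21]). Let $X$ be a set of $V(t)$ points shattered by unions of $t$ ranges, and let $H$ be a $1/(2t)$-net for $X$. Then $X\setminus H$ is a union of at most $t$ traces that miss $H$. Each of them has fewer than $|X|/(2t)$ points, so $V(t)\le2|H|$.

The net bounds quoted in Section 2 now give $M_k=O(1)$ in the first row and $M_k=O(\log\log k)$ in the second. Fact (F2) gives $M_k=O(\log k)$ in the third. Apply Theorem 3.

*Lower bounds.* Every listed class realizes $k$ singleton groups, which gives the term $k\log(1/\delta)$.

For the other terms, consider a family of sets of size $s$ on $K$ points with these properties:

- any two sets share at most one point;
- each point lies in at most $D=\lceil e^s\rceil$ sets;
- there are at least $KD/(2s)$ sets.

For the uniform distribution $\nu$ on this family,
$$\mathbb E_{g'\sim\nu}\big[e^{|g\cap g'|}-1\big]\le\frac{(e-1)sD+e^s}{KD/(2s)}\le\frac{6s^2}{K}.$$
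If $s$ and $k$ are large and $ks/2\le K\le ks$, Lemma 2 applies with $a=1$ and $m=\lfloor K/(60s)\rfloor$. All groups have weight at least $1/k$. Letting $\varepsilon\to0$ gives $\Gamma\ge cks$. It remains to realize such families geometrically.

For lines, let $s=\lfloor\frac12\log k\rfloor$. Take the grid $[s]\times[k]$ and the lines $y=ux+v$ with $u\in[D]$ and $v\in[k/2]$. Since $sD\le k/2$, each line contains $s$ grid points. Thin strips and triangles have the same traces.

For rectangles, let $s=\lfloor\frac12\log\log k\rfloor$. Map each word $z\in\{0,\dots,s-1\}^D$ to the Hammersley point
$$\Big(\sum_{i=1}^Dz_is^{-i},\ \sum_{i=1}^Dz_is^{-(D+1-i)}\Big).$$
A group consists of the $s$ words that agree outside one position $i$. Fixing the digits before position $i$ restricts the first coordinate to an interval, and fixing the digits after it restricts the second. Each group is thus the trace of an axis-parallel rectangle. Since $s^D\le k$ for large $k$, we can take $\lfloor ks/s^D\rfloor$ separated copies. ∎

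### 7.2 Discussion

All the classes in Theorem 8 have constant VC dimension, and their costs have the same order as $\delta\to0$. At fixed confidence, their costs differ by unbounded factors. Neither the VC dimension nor the small-$\delta$ asymptotics therefore determines the cost of worst-group evaluation.

## 8 Conclusion

For Gaussian arms and VC classes closed under disjoint copies, the VC dimension of unions determines the worst-case cost of estimating the best group mean, up to a factor $O_d(\log 2M_k)$. For the classes in Theorem 8, the remaining factor is constant.

We have not removed this factor for general classes. LevelEst solves (2) exactly in continuous time, and its constants are large. Our analysis also uses Gaussian rewards to split a pull into small increments. We leave open whether the same rates hold for bounded rewards without the additive term $K$.

## References

[1] J. Abernethy, C. Lee, A. Sinha, A. Tewari. Online linear optimization via smoothing. *COLT*, 2014.

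[2] B. Aronov, E. Ezra, M. Sharir. Small-size ε-nets for axis-parallel rectangles and boxes. *SIAM J. Comput.*, 2010.

[3] J.-Y. Audibert, S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.

[4] S. Barman, R. Krishnamurthy, S. Rahul. Optimal algorithms for range searching over multi-armed bandits. arXiv:2105.01390.

[5] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 1989.

[6] H. Chen, Y. He, C. Zhang. On interpolating experts and multi-armed bandits. *ICML*, 2024.

[7] M. Csikós, A. Kupavskii, N. Mustafa. Optimal bounds on the VC-dimension. arXiv:1807.07924.

[8] K. Eldowa, N. Cesa-Bianchi, A. M. Metelli, M. Restelli. Information capacity regret bounds for bandits with mediator feedback. arXiv:2402.10282.

[9] E. Even-Dar, S. Mannor, Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.

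[10] I. Hoshen, W. Samotij. Optimal lower bounds for epsilon-nets for lines in the plane. arXiv:2608.11457.

[11] J. Katz-Samuels, L. Jain, Z. Karnin, K. Jamieson. An empirical process approach to the union bound. arXiv:2006.11685.

[12] E. Kaufmann, O. Cappé, A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.

[13] N. V. Krylov. *Controlled Diffusion Processes*. Springer, 1980.

[14] A. Maiti, Y. Xu, K. Jamieson. On the power of adaptivity for ε-best arm identification in linear bandits. arXiv:2605.15663.

[15] J. Matoušek, R. Seidel, E. Welzl. How to net a lot with little. *SoCG*, 1990.

[16] H. B. McMahan, M. Streeter. Tighter bounds for multi-armed bandits with expert advice. *COLT*, 2009.

[17] A. Meisami. Optimal-value estimation in linear bandits: geometry, randomization, and adaptivity. arXiv:2612.11476.

[18] M. Meyer, M. Woodroofe. On the degrees of freedom in shape-restricted regression. *Ann. Statist.*, 2000.

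[19] T. Osogami, J. Honda, J. Komiyama. Optimal estimation of the best mean in multi-armed bandits. *NeurIPS*, 2025.

[20] T. Osogami, H. Kinoshita, S. Wasserkrug. Mechanism design with multi-armed bandit. arXiv:2412.00345.

[21] J. Pach, G. Tardos. Tight lower bounds for the size of epsilon-nets. *J. Amer. Math. Soc.*, 2013.

[22] M. Pătraşcu. Unifying the landscape of cell-probe lower bounds. *SIAM J. Comput.*, 2011.

[23] E. Pyrga, S. Ray. New existence proofs for ε-nets. *SoCG*, 2008.

[24] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[25] Z. Wang, J. Scarlett. Max-min grouped bandits. arXiv:2111.08862.

## A Proofs and technical lemmas

### A.1 Proof of Lemma 2

Put $\Delta=5\varepsilon$ and $w=\lceil e^{s/(5a)}\rceil$. Suppose, for a contradiction, that every nonempty $\mathcal G\subset\operatorname{supp}\nu$ has a correct algorithm with
$$\frac{\Delta^2}{R^2}\sup_\mu\mathbb E_\mu[\tau]\le\frac{ms}{100a}.$$

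**The means.** Fill an $m\times w$ table with independent draws from $\nu$. Choose $B\in[w]^m$ uniformly, and call entry $B_j$ of row $j$ the *decoy* $D_j$. A non-decoy entry $g$ is *crowded* if $\sum_j|g\cap D_j|>|g|/2$. Discard every decoy that meets a crowded entry.

Set $\mu_x=\Delta$ on the union of the remaining decoys and $\mu_x=0$ elsewhere. Every non-decoy entry then has mean at most $\Delta/2$, and every remaining decoy has mean $\Delta$.

For integers $z\ge1$ we have $e^{z/a}\le2a(e^{z/a}-1)$. Conditionally on a non-decoy entry $g$, Markov's inequality and (1) therefore give
$$\Pr(g\text{ is crowded and meets }D_j)\le e^{-|g|/(2a)}\cdot\frac{|g|}{5m}\cdot e^{|g|/(10a)}.$$
Summing over entries, $D_j$ is discarded with probability at most $wse^{-2s/(5a)}/5$. This is at most $1/20$ for large $C_0$.

**The family.** Let $A\in\{0,1\}^{m\times w}$, and let $\mathcal G$ consist of the entries marked $1$. Under the law $P$, all decoys are marked $0$ and the other marks are independent fair bits. The law $P^j$ differs only in that $A_{j,B_j}=1$.

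Run the algorithm for $\mathcal G$. Declare *low* if its output is below $3\Delta/4$ or if $\mathcal G$ is empty. Then
$$P(\text{low})\ge0.9,\qquad P^j(\text{low})\le0.15.\tag{5}$$

**A short summary of the run.** Fix the table. Let $L_x$ be $\Delta/R^2$ times the sum of the rewards of arm $x$, each centered at $\Delta/2$. This is the value of a unit-variance Brownian motion with drift $\pm1/2$, where each pull accounts for time $\Delta^2/R^2$.

For the analysis only, continue each motion after the algorithm stops, until it hits $s^{-1}\mathbb Z$. This takes expected time at most $s^{-2}$, as one sees by applying the generator to $y(s^{-1}-y)$ on $[0,s^{-1}]$. If $T_x$ is the total time of motion $x$, then
$$\mathbb E\sum_xT_x\le mI_0,\qquad I_0:=\frac{s}{100a}+1.$$
Let $O$ consist of the verdict and the final values $(L_x)_x$.

Compare the run with one in which all means equal $\Delta/2$ and the continuations have no drift. The likelihood ratio is $\exp\sum_x(\pm L_x/2-T_x/8)$, with signs determined by $B$. This has two consequences. First, the law of $O$ factorizes:
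$$\Pr(O=o\mid A,B)=\alpha_o(A)\beta_o(B)\tag{6}$$
for nonnegative functions $\alpha_o,\beta_o$. Second, under $P$ we have $I(B;O\mid A)\le\mathbb E\sum_xT_x/8\le mI_0$.

An integer-valued variable $U$ has entropy at most $\log3+\mathbb E|U|$. Moreover, $\mathbb E|L_x|\le\mathbb ET_x/2+\sqrt{\mathbb ET_x}\le1+\mathbb ET_x$. Taking $U=sL_x$ gives $I(A;O\mid B)\le H(O)\le Cms^3$.

**Reduction to one row.** Put $\Xi_j=(B_{<j},A_{>j})$. The rows are independent under $P$, so the chain rule gives
$$\begin{aligned}\sum_jI(B_j;O\mid A_j,\Xi_j)&\le\sum_jI(B_j;O\mid A,B_{<j})\le mI_0,\\ \sum_jI(A_j;O\mid B_j,\Xi_j)&\le\sum_jI(A_j;O\mid B,A_{>j})\le Cms^3.\end{aligned}\tag{7}$$

Given $\Xi_j$, the variables $A_{<j}$, $B_{>j}$ and $(A_j,B_j)$ are independent. Averaging (6) thus gives
$$\Pr(O=o\mid A_j=y,B_j=i,\Xi_j)=\tilde\alpha(y)\tilde\beta(i).$$
The factors depend on $(o,\Xi_j)$ and are the same under $P$ and $P^j$. Let $Q$ be the distribution on $\{0,1\}^w$ proportional to $\tilde\alpha$, and set
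$$\mathcal B_j=\{i:Q(y_i=1)<1/4\}.$$

At a value of $(\Xi_j,B_j,O)$ with $B_j=i$, the ratio of the probabilities under $P^j$ and $P$ is $Q(y_i=1)/Q(y_i=0)$. This is at least $1/3$ when $i\notin\mathcal B_j$. Hence
$$P^j(\text{low})\ge\tfrac13\big(P(\text{low})-P(B_j\in\mathcal B_j)\big).\tag{8}$$

**The event $B_j\in\mathcal B_j$ is unlikely.** Under $P$, given $(\Xi_j,O,B_j=i)$, the row $A_j$ has law $Q(\cdot\mid y_i=0)$. If $i\in\mathcal B_j$, every other coordinate in $\mathcal B_j$ equals $1$ with conditional probability at most $1/3$. Each such coordinate contributes at least $\mathrm{kl}(1/3,1/2)\ge1/18$ to the divergence from independent fair bits. Therefore
$$P(B_j\in\mathcal B_j,\ |\mathcal B_j|>1+\sqrt w)\le\frac{18\,I(A_j;O\mid B_j,\Xi_j)}{\sqrt w}.$$

Now consider the event $E=\{B_j\in\mathcal B_j,\ |\mathcal B_j|\le1+\sqrt w\}$. Resample $B_j$ given $(A_j,\Xi_j)$, independently of $O$. It is then uniform on the zeros of $A_j$, whose number is distributed as $1+\mathrm{Bin}(w-1,1/2)$. After resampling, $E$ has probability at most $(1+\sqrt w)\,2/w\le4/\sqrt w$. Data processing gives
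$$P(E)\le\frac{I(B_j;O\mid A_j,\Xi_j)+\log2}{\log(\sqrt w/4)}.$$

By (7), for large $C_0$,
$$\frac1m\sum_jP(B_j\in\mathcal B_j)\le\frac{Cs^3}{\sqrt w}+\frac{I_0+\log2}{s/(20a)}<0.4 .$$
Averaging (8) over $j$ and over the table, and using (5), gives $0.15\ge0.5/3$. This is a contradiction. ∎

### A.2 Proof of Theorem 1

Let $t=k/64$, $v=V(t)$ and $M=v/t$. Closure under disjoint copies and (F2) give $M\asymp M_k$. Closure also provides $k$ singleton groups, and hence the term $k\log(1/\delta)$. That term proves the theorem when $M$ is bounded in terms of $d$, so we may assume that $M$ is large.

**Covers with small sets and bounded multiplicity.** Let $X_0$ be a shattered set of size $v$. For each $T\subset X_0$, fix traces $C_1,\dots,C_t$, possibly empty, whose union is $T$. Let $N_x$ be the number of them that contain $x$, and put $j=\lfloor t/64\rfloor\ge t/128$.

First select $j$ of these traces greedily, each time maximizing the number of newly covered points. Afterwards, every $C_i$ has at most $v/j\le128M$ uncovered points.

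Next select $j$ more traces independently and uniformly. The expected sum of $N_x^2$ over the uncovered points is at most
$$\sum_xN_x^2e^{-jN_x/t}\le v(t/j)^2\le128^2v.$$
Fix a selection that achieves this bound, and let $U_T\subset T$ be the union of the $2j$ selected traces.

Since $V(2j)\le v/32$, fact (F1) shows that $U_T$ takes at most $2^{0.21v}$ values. At least $2^{0.79v}$ sets $T$ therefore share one value $U$. By (F1) again, these sets shatter some $X_1$ with $|X_1|\ge v/5$. They all contain $U$, so $X_1\cap U=\emptyset$.

For each subset of $X_1$, choose one of these sets $T$ with that trace, and restrict its cover to $X_1$. For a uniformly random subset of $X_1$, we have $\sum_{x\in X_1}\mathbb EN_x^2\le128^2v$. Delete the points with $\mathbb EN_x^2>10\cdot128^2$. There are at most $v/10$ of them.

We are left with a set $X$ of size at least $v/10$ and random traces $C_1,\dots,C_t$ on $X$ such that
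$$T:=\bigcup_iC_i\text{ is a uniform subset of }X,\qquad|C_i|\le128M,\qquad\mathbb EN_x^2\le C.$$

**The distribution $\nu$.** Put $s=M/40$. We have $\mathbb E\sum_i|C_i|\ge v/20$, and the traces of size below $s$ contribute at most $v/40$. For a uniform index $i$, it follows that $\Pr(|C_i|\ge s)\ge1/5120$. Let $\nu$ be the law of $C_i$ conditioned on this event.

Fix $g\in\operatorname{supp}\nu$, and let $\Lambda=\max_i|g\cap C_i|$. Each $g\cap C_i$ is empty or is a trace on $g$ that lies inside $T$. By (F1),
$$\Pr(\Lambda\ge u)\le(128M+1)^d\,2^{-u}.$$
Hence $\mathbb Ee^{2\Lambda/a}\le C$ for $a=10d\log(128M+1)$. By $e^z-1\le ze^z$ and Cauchy–Schwarz,
$$\mathbb E_{g'\sim\nu}\big[e^{|g\cap g'|/a}-1\big]\le\frac{5120}{ta}\sum_{x\in g}\mathbb E\big[e^{\Lambda/a}N_x\big]\le\frac{C|g|}{ta}.$$

Thus (1) holds with $m=\lfloor ct\rfloor$. The other hypotheses of Lemma 2 hold because $k$ and $M$ are large. Each group has weight at least $s/v=1/(40t)\ge1/k$. Applying Lemma 2 and letting $\varepsilon\to0$ gives $\Gamma\ge ctM/(d\log(2M))$. ∎

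### A.3 Proof of Lemma 4

Let $\mathcal A$ be a class of VC dimension at most $D$, where $D\ge1$. Fact (F3), Dudley's entropy integral and Gaussian concentration [24] give, for $0<u\le1$,
$$\mathbb E\sup_{A\in\mathcal A:\,p(A)\le u}\langle Z,\mathbf 1_A\rangle_+^2\le CDu\log(e/u).$$
Let $\Theta=\sup_{A\ne\emptyset}\langle Z,\mathbf 1_A\rangle_+/p(A)^{7/16}$. Summing over dyadic $u$ shows that $\mathbb E\Theta^2\le CD$. By Cauchy–Schwarz and Jensen, any random $A\in\mathcal A$, however it depends on $Z$, satisfies
$$\mathbb E\langle Z,\mathbf 1_A\rangle\le C\sqrt D\,\big(\mathbb Ep(A)\big)^{7/16}.\tag{9}$$

Given $Z$, write $f=\sum_g\pi_gh_g$ as a convex combination. Draw independent sets, each equal to $g$ with probability $\pi_g/(kp(g))$ and empty with the remaining probability. Let $U_j$ and $U_j'$ be conditionally independent unions of $j$ such sets. Each contains $x$ with conditional probability
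$$P_j(x)=1-(1-f_x/k)^j\le\min\{1,jf_x/k\}.$$
Since $f=kP_1$ and $P_{2j}=2P_j-P_j^2$, telescoping gives
$$f=P_k+\sum_{j=1,2,4,\dots,k/2}\frac{k}{2j}P_j^2.\tag{10}$$
Here $P_j^2=\mathbb E[\mathbf 1_{U_j\cap U_j'}\mid Z]$.

By (F2), the sets $U_j\cap U_j'\cap S$ belong to a class of VC dimension at most $CMj$. With $u=k/(2j)$, their expected weight is at most $\min\{r^2/u^2,1/u\}$. Also, $\mathbb Ep(U_k\cap S)\le\min\{1,r\}$. Applying (9) to each term of (10) yields
$$\mathbb E\langle Z,f\mathbf 1_S\rangle\le C\sqrt{kM}\Big(\min\{1,r\}^{7/16}+\sum_{u=1,2,4,\dots}\min\{r^{7/8}u^{-3/8},u^{1/16}\}\Big).$$
For $r\le1$, the sum is at most $Cr^{7/8}$. For $r>1$, splitting it at $u=r^2$ bounds it by $Cr^{1/8}$. ∎

### A.4 Proof of Lemma 5

**Regularity.** Consider a direction $e=e(Z)$, and let $\dot\rho=\mathbb E[f_xe_x]/\rho$ with $\rho=\rho_x(f)$. Then $\dot\rho^2\le\mathbb Ee_x^2$. Since $G_j'/\rho\ge G_j''$, the second derivative of $G_j(\rho_x(f))$ in this direction is
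$$G_j''\dot\rho^2+\frac{G_j'}{\rho}\big(\mathbb Ee_x^2-\dot\rho^2\big)\ge\frac7{64}\rho^{-9/8}\,\mathbb Ee_x^2.\tag{11}$$
As $\rho\le k+1$, the objective $J$ is strongly concave in $L^2$. Its maximizer is therefore unique and Lipschitz in $(\theta,\lambda)$. The envelope theorem gives $\partial_{\theta_x}\Psi=p_xq_x$ and $\partial_\lambda\Psi=\mathbb E\langle\sigma Z,\hat f\rangle$.

**The random face.** Put $b_x=G'_{\ell_x}(\rho_x)/\rho_x\in[1/\rho_x,15/\rho_x]$ and $N=\theta+\lambda\sigma Z-b\hat f$. The optimality condition says that, almost surely, $\langle N,f-\hat f\rangle\le0$ for all $f\in\mathcal C$. Thus $\hat f(Z)$ is the projection of $(\theta+\lambda\sigma Z)/b$ onto the polytope $\mathcal C$ in the inner product $\langle u,bv\rangle$.

For almost every $Z$, the point $\hat f$ lies in the relative interior of the face exposed by $N$. The Jacobian of the projection is then the $b$-orthogonal projector $\Pi$ onto the direction space $F(Z)$ of that face. Gaussian integration by parts gives
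$$\kappa_x:=\mathbb E[p_xZ_x\hat f_x]=\frac{\lambda\sigma_x}{b_x}\,\mathbb E\Pi_{xx}\ge0.\tag{12}$$

**Two consequences of Lemma 4.** The arms at level $j$ have total weight at most $1400\cdot2^{-7j/8}$ and satisfy $\rho_x<2^{j+1}$. On these arms, Lemma 4 applies with $r^2\le C2^{9j/8}$. Therefore
$$\partial_\lambda\Psi=\sum_x\sigma_x\kappa_x\le C\sqrt{kM}\sum_{j\ge0}2^{-j/8+9j/128}\le C_1\sqrt{kM}.$$
On the arms at level $j$ with $2^i\le\rho_x<2^{i+1}$, it applies with $r^2\le C4^i2^{-7j/8}$. Since $\kappa_x\ge0$,
$$\sum_x\frac{\kappa_x}{\sigma_x\rho_x^{3/4}}\le C\sqrt{kM}\sum_{i,j\ge0}2^{-3i/4+7i/16}\,2^{j/8-49j/256}\le C_1\sqrt{kM}.\tag{13}$$
Both series converge, so we can choose $C_1$ to be an absolute constant.

**Second derivatives.** Put $b_x'=b_x\rho_x^{-1/8}/300$, which is strictly less than $\frac7{64}\rho_x^{-9/8}$. Fix a direction $\xi$. As $h\downarrow0$, the maximizer at $\theta+h\xi$ tends to $\hat f$ in $L^2$. For small $h$, expanding $J$ around $\hat f$ and using (11) therefore gives
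$$\frac{\Psi(\theta+h\xi)-\Psi(\theta)-h\langle q,\xi\rangle}{h^2}\le\mathbb E\max_{e}\Big[\langle\xi,e\rangle+\frac{\langle N,e\rangle}{h}-\frac12\langle e,b'e\rangle\Big],$$
where $e$ ranges over the tangent cone of $\mathcal C$ at $\hat f(Z)$.

On this cone $\langle N,e\rangle\le0$, with equality exactly on $F(Z)$. As $h\downarrow0$, the maximum decreases to the maximum over $F(Z)$. It also lies between $0$ and $\langle\xi,\xi/b'\rangle/2$, so we may pass to the limit under the expectation.

Let $\Pi'$ be the $b'$-orthogonal projector onto $F(Z)$. When $\xi$ is the $x$-th coordinate vector, the limiting maximum equals $p_x\Pi'_{xx}/(2b_x')$. Since $\omega_x\ge(\rho_x/2)^{7/8}$,
$$\sum_x\frac{\partial^2_{\theta_x}\Psi}{p_x\omega_x}\le\sum_x\frac{\mathbb E\Pi'_{xx}}{b_x'\omega_x}\le600\sum_x\rho_x^{1/4}\,\mathbb E\Pi'_{xx}.\tag{14}$$

**Comparing the projectors.** Let $S=\{x:\rho_x>u\}$ for some $u>0$. In a basis of $F(Z)$, let $P$ and $Q$ be the Gram matrices of $\langle\cdot,b\mathbf 1_S\,\cdot\rangle$ and $\langle\cdot,b\mathbf 1_{S^c}\,\cdot\rangle$. Then
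$$\sum_{x\in S}\Pi_{xx}=\operatorname{tr}P(P+Q)^{-1}=\dim F(Z)-\operatorname{tr}Q(P+Q)^{-1}.$$
This quantity is nonincreasing in $Q$ and nondecreasing in $P$.

The ratio $b_x'/b_x$ decreases with $\rho_x$. After multiplying $b'$ by a constant, which leaves $\Pi'$ unchanged, we thus have $b'\le b$ on $S$ and $b'\ge b$ off $S$. Consequently, $\sum_{x\in S}\Pi'_{xx}\le\sum_{x\in S}\Pi_{xx}$.

Integrating this inequality against $d(u^{1/4})$ lets us replace $\Pi'$ by $\Pi$ on the right of (14). By (12) and (13), the result is at most
$$\frac{9000}{\lambda}\sum_x\frac{\kappa_x}{\sigma_x\rho_x^{3/4}}\le\frac{9000\,C_1\sqrt{kM}}{\lambda}.\qquad∎$$

### A.5 Proof of Lemma 6

Let arm $x$ be promoted from level $j$, so that $\rho_x\ge2^{j+1}$. Then $W$ increases by at most $p_x2^{7j/8}$. We change the penalty first and the perturbation second.

Replace $G_j$ at arm $x$ by its tangent line at $\rho_x$. The resulting objective is concave and has the same derivative as $J$ at $\hat f$, so $\hat f$ maximizes it. For any $f$, writing $u=\rho_x(f)$, we obtain
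$$J(f)\le\Psi-p_xD(u),\qquad D(u)=G_j(u)-G_j(\rho_x)-G_j'(\rho_x)(u-\rho_x)\ge0.$$

The new penalty subtracts a further $p_x2^{-j/8}u$. If $u\ge2^j$, this is at least $p_x2^{7j/8}$. If $u<2^j$, then
$$D(u)\ge\int_{2^j}^{2^{j+1}}(z-2^j)G_j''(z)\,dz\ge\frac7{128}\,2^{-9/8}\,2^{7j/8}\ge\frac{2^{7j/8}}{40}.$$
In both cases the new objective is at most $\Psi-p_x2^{7j/8}/40$.

Finally, the potential is convex in $\sigma_x$, being a maximum of affine functions. It is also even in $\sigma_x$, by the symmetry of $Z_x$. Reducing $\sigma_x$ therefore cannot increase it. ∎
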